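\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,mathrsfs,cite}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\DG}{\mathcal{D}_G}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\GG}{\mathscr{G}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\begin{document}

\title{A Short Proof and a Corrected Statement of the Stability Theorem for Local Delta Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local delta dissipativity (LDD) certifies the stability of an interconnected differential-algebraic system from device-level inequalities on open regions and one network inequality. This paper gives a short, self-contained proof of the main theorem of that framework, due to Yang, Peng, Ru, Geng, and Liu. One elementary lemma replaces both the construction of system-wide comparison functions and the external convergence theorem used in the original proof. Under the original hypotheses, we prove that every isolated equilibrium in the certified region is asymptotically stable, that the equilibrium set is asymptotically stable if it is closed, and that no solution leaves a certified branch of a sublevel set. Such a branch, bounded or not, is attracted to the equilibrium set if and only if it contains an equilibrium and its solutions exist for all positive time. Both properties hold for bounded branches. The original statement omits closedness and these two properties, and three examples show that it is false if any one of them is left out.
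\end{abstract}

\section{Introduction}

\subsection{Motivation and Literature Review}

\IEEEPARstart{T}{he} operating point of a power system is set by the whole network and moves with load and generation. A stability certificate for a single device is therefore most useful when it does not refer to that point. Dissipativity \cite{willems} is a natural basis for such certificates, because device storage functions can be added to form a Lyapunov function for the network \cite{arcak}. Delta dissipativity \cite{schweidel} and Krasovskii passivity \cite{kawano} remove the reference to an equilibrium by working with differentiated port variables.

Yang \emph{et al.} \cite{source} localized this idea to prescribed state--input regions and applied it to differential-algebraic equations (DAEs). Their main result, \cite[Theorem 2]{source}, makes three claims. The equilibrium set is asymptotically stable, so is each isolated equilibrium, and the sublevel sets of the total storage below a critical level are invariant and attracted to the equilibrium set.

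The proof in \cite{source} has three stages. It first builds three system-wide class $\mathcal K$ functions, two of them by minimization over spheres. It then invokes \cite[Theorem 6]{augmented} to obtain invariance and convergence of the vector field to zero. Finally, it infers convergence of the trajectory from boundedness of the equilibrium set. The only other proof we know of treats the first two claims in a passive special case \cite[Lemma 4 and Theorem 5]{iodp} and follows the same route. The last inference is not valid for unbounded trajectories, which the hypotheses allow.

The tools used below are classical. The weighted summation of storage functions is that of \cite{arcak,schweidel,source}. The barrier around the equilibria, which \cite{source} also uses, and the linear decay estimate come from the textbook proof of Lyapunov's theorem \cite[Theorem 4.1]{khalil}. Uniform hitting times for non-coercive Lyapunov functions appear in \cite{mironchenko}. Using connectedness to extend local attraction is an old idea in the study of Krasovskii-type criteria; see \cite{markus,hartman}. A different treatment of noncompact sublevel sets, through an additional confining set, is given in \cite{yue}.

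\subsection{Contributions and Novelty}

This paper contributes in two respects.
\begin{enumerate}
\item \textbf{A shorter proof.} All three claims are derived from one lemma, which uses the device bounds only at a single small argument. No system-wide comparison function is constructed, and no convergence theorem or invariance principle is invoked. Beyond point-set topology, we need only the implicit function theorem and the basic existence theory of ordinary differential equations (ODEs).
\item \textbf{The exact scope of the theorem.} Read literally, \cite[Theorem 2]{source} is false, so some qualification is unavoidable. For open regions, we prove the second claim and the invariance of sublevel sets as stated, with invariance understood on the interval of existence. We prove the first claim for a closed equilibrium set. Closedness is used tacitly in \cite{source}, and is automatic whenever the third claim is not vacuous. For the attraction in the third claim we give a necessary and sufficient condition, so every case in which that conclusion is true is covered, including unbounded ones.
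\end{enumerate}

\subsection{Organization}

Section II fixes the model and the hypotheses. Section III contains the entire proof. Section IV specializes the result to power systems, Section V gives the counterexamples, and Section VI concludes.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\col(\cdot)$ stacks vectors, and $\dist(z,A)=\inf_{a\in A}\|z-a\|$. A class $\mathcal K$ function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at $0$.

\section{Problem Formulation}

\subsection{Feedback Interconnection of Subsystems}

Following \cite{source}, take $N_d$ dynamic subsystems
\begin{equation*}
\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i,u_i),\quad 1\le i\le N_d,
\end{equation*}
and static subsystems $y_i=h_i(u_i)$ for $N_d<i\le N$. Stack their variables into $x\in\rr^n$ and $u,y\in\rr^m$, and their maps into $f$ and $h$. The network imposes $u=-h_{net}(y)$. All maps are $C^1$. With $z=(x,u)$ and $g(z)=u+h_{net}(h(z))$, the interconnection is
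\begin{equation}\label{eq:dae}
\dot x=f(x,u),\qquad 0=g(x,u).
\end{equation}

Each subsystem has a region $\mathcal D_i$ of values of $(x_i,u_i)$, or of $u_i$ if it is static. Regions are open, as in \cite{augmented}; Remark \ref{rem:open} treats other sets. Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_N$ and
\begin{align*}
\GG&=\{z\mid g(z)=0\},& \DG&=\mathcal D\cap\GG,\\
\EE&=\{z\in\DG\mid f(z)=0\},& \mathcal D_y&=h(\DG).
\end{align*}
The closed set $\GG$ is the state space. Initial points, neighborhoods, boundaries, and sublevel sets are all taken in $\GG$.

\begin{assumption}[\textit{Equilibrium}]\label{as:eq}
The set $\EE$ is bounded and has at least one point.
\end{assumption}

\begin{assumption}[\textit{Non-singularity}]\label{as:ns}
The matrix $\partial g/\partial u$ is invertible on $\overline{\mathcal D}$.
\end{assumption}

A solution is a $C^1$ curve in $\GG$ that satisfies \eqref{eq:dae} on a maximal interval $[0,\tau)$. Near any point of $\DG$, the implicit function theorem writes $\GG$ as a $C^1$ graph $u=\psi(x)$, on which \eqref{eq:dae} is the $C^1$ ODE $\dot x=f(x,\psi(x))$. Standard ODE theory \cite[Ch.~3]{khalil} thus gives two facts.
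\begin{enumerate}
\item[(F1)] A solution starts from every point of $\DG$. While it remains in $\DG$, it is unique and depends continuously on its initial point.
\item[(F2)] A solution that remains in a compact subset of $\DG$ exists for all $t\ge0$.
\end{enumerate}

\subsection{Local Delta Dissipativity}

For symmetric matrices $X_i$, define the supply rates $w_i(v,\eta)=\col(v,\eta)^\T X_i\col(v,\eta)$. The hypotheses of \cite[Theorem 2]{source} are as follows.

\begin{condition}[\textit{Dynamic subsystems}]\label{con:dyn}
For each $i\le N_d$ there are a $C^1$ function $S_i(x_i,u_i)$, defined on the whole space, and class $\mathcal K$ functions $\alpha_i,\beta_i,\gamma_i$ such that, on $\mathcal D_i$ and for every $\dot u_i$,
\begin{gather}
\alpha_i(\|f_i\|)\le S_i\le\beta_i(\|f_i\|),\label{eq:bounds}\\
\frac{\partial S_i}{\partial x_i}f_i+\frac{\partial S_i}{\partial u_i}\dot u_i\le w_i(\dot u_i,\dot y_i)-\gamma_i(\|f_i\|),\label{eq:ldd}
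\end{gather}
where $\dot y_i=\frac{\partial h_i}{\partial x_i}f_i+\frac{\partial h_i}{\partial u_i}\dot u_i$.
\end{condition}

\begin{condition}[\textit{Static subsystems}]\label{con:stat}
For each $i>N_d$, one has $w_i\big(\dot u_i,\frac{\partial h_i}{\partial u_i}\dot u_i\big)\ge0$ on $\mathcal D_i$ for every $\dot u_i$.
\end{condition}

\begin{condition}[\textit{Coupling}]\label{con:net}
There are $p_1,\dots,p_N>0$ such that, for every $y\in\mathcal D_y$ and every $\dot y\in\rr^m$,
\begin{equation}\label{eq:net}
\sum_{i=1}^Np_iw_i(\dot u_i,\dot y_i)\le0,\quad\text{where }\dot u=-\frac{\partial h_{net}}{\partial y}(y)\,\dot y.
\end{equation}
\end{condition}

Condition \ref{con:net} is the matrix inequality of \cite{source}, written as a quadratic form in $\dot y$.

\subsection{Problem Statement}

Define
\begin{equation*}
S=\sum_{i=1}^{N_d}p_iS_i,\qquad \bar l=\inf_{\partial\DG}S,
\end{equation*}
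with $\inf\emptyset=+\infty$. By \eqref{eq:bounds}, $S$ is nonnegative on $\DG$, and its zero set there is exactly $\EE$. As in \cite{source}, we consider only those connected components of $S_l^{-1}=\{z\in\GG\mid S(z)\le l\}$ that meet $\DG$, and call them \emph{branches}. Branches are closed sets.

A solution \emph{converges} to a set $A$ if it exists for all $t\ge0$ and $\dist(z(t),A)\to0$. The set $A$ is \emph{asymptotically stable} if, for each $\varepsilon>0$, all solutions starting sufficiently near $A$ stay within $\varepsilon$ of $A$ and converge to $A$. Our aim is to establish this property for $\EE$ and its isolated points, and to decide which branches with $l<\bar l$ are attracted to $\EE$.

\section{Stability Induced by Local Delta Dissipativity}

Assumptions \ref{as:eq}--\ref{as:ns} and Conditions \ref{con:dyn}--\ref{con:net} are in force throughout this section. We begin with the only estimate that the proof needs.

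\begin{lemma}[\textit{Trapping and decay}]\label{lem:trap}
Let $U\subset\DG$ be open, and let $c\ge0$ satisfy $S>c$ on $\partial U$. Then every solution starting in $U\cap S_c^{-1}$ stays there while it exists. Moreover, for each $b>0$ there is a time $T$, the same for all these solutions, such that $S(z(t))<b$ whenever $t\ge T$ and $z(t)$ is defined.
\end{lemma}

\begin{proof}
Along a solution in $\DG$, differentiating $u=-h_{net}(y)$ shows that \eqref{eq:net} applies. The static terms of \eqref{eq:net} are nonnegative, so the dynamic terms have a nonpositive sum. Adding the inequalities \eqref{eq:ldd} with weights $p_i$ gives
\begin{equation}\label{eq:sum}
\dot S\le-\sum_{i=1}^{N_d}p_i\gamma_i(\|f_i\|)\le0.
\end{equation}
At a first exit from $U$, the solution would therefore be at a point of $\partial U$ with $S\le c$. There is no such point, which proves the first assertion.

Choose $\rho>0$ with $\sum_{i\le N_d}p_i\beta_i(\rho)<b$, and set $\kappa=\min_{i\le N_d}p_i\gamma_i(\rho)>0$. Wherever $S\ge b$ in $\DG$, \eqref{eq:bounds} forces $\|f_i\|>\rho$ for some $i$, and so $\dot S\le-\kappa$ by \eqref{eq:sum}. If $S(z(t))\ge b$, then $S\ge b$ on all of $[0,t]$ by monotonicity, and hence $b\le c-\kappa t$. Thus $T=c/\kappa$ works.
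\end{proof}

\subsection{Stability of the Interconnected System}

The main theorem follows by applying the lemma to a small neighborhood of the equilibria and then to $\DG$ itself.

\begin{theorem}[\textit{Stability}]\label{th:main}
Let \eqref{eq:dae} satisfy Assumptions \ref{as:eq}--\ref{as:ns} and Conditions \ref{con:dyn}--\ref{con:net} on open regions $\mathcal D_i$.
\begin{enumerate}
\item If $\EE$ is closed, which is always so when $\bar l>0$, then $\EE$ is asymptotically stable.
\item Each isolated point of $\EE$ is asymptotically stable.
\item Let $l<\bar l$, and let $K$ be a branch of $S_l^{-1}$. Then $K\subset\DG$, and solutions starting in $K$ stay in $K$ while they exist. They all converge to $\EE$ if and only if
\begin{enumerate}
\item[(a)] $K$ contains an equilibrium, and
\item[(b)] they all exist for all $t\ge0$.
\end{enumerate}
In that case the convergence is uniform on $K$. Both (a) and (b) hold if $K$ is bounded.
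\end{enumerate}
\end{theorem}

\begin{proof}
1) and 2). At a limit point of $\EE$ we have $f=0$ and $S=0$. If $\bar l>0$, this point is not on $\partial\DG$, so it belongs to $\EE$. Hence $\EE$ is closed when $\bar l>0$.

Let $A$ be $\EE$ in case 1), and the isolated point in case 2). In both cases $A$ is compact. Put $U_\varepsilon=\{z\in\GG\mid\dist(z,A)<\varepsilon\}$. For all small $\varepsilon>0$, the set $\overline{U_\varepsilon}$ is a compact subset of $\DG$ in which $S$ vanishes only on $A$. Consequently there is $c_\varepsilon>0$ with
\begin{equation}\label{eq:barrier}
S>c_\varepsilon\quad\text{on }\partial U_\varepsilon.
\end{equation}
Since $S=0$ on $A$, we have $S\le c_\varepsilon$ on $U_\delta$ for some $\delta\in(0,\varepsilon)$. By Lemma \ref{lem:trap}, a solution starting in $U_\delta$ stays in $U_\varepsilon$. It exists for all $t\ge0$ by (F2), and the lemma gives $S(z(t))\to0$. Each of its accumulation points is a zero of $S$ in the compact set $\overline{U_\varepsilon}$, so it converges to $A$.

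3) The connected set $K$ meets $\DG$ and misses $\partial\DG$, so $K\subset\DG$. In particular $0\le l<\bar l$, so $\EE$ is compact and \eqref{eq:barrier} holds with $A=\EE$. By Lemma \ref{lem:trap} with $U=\DG$ and $c=l$, a solution starting in $K$ stays in $S_l^{-1}$. Its orbit is connected, so it stays in $K$.

Assume (a) and (b), and let $K_t$ be the set of points reached at time $t$ from $K$. By (F1), $K_t$ is connected and contains the equilibrium in (a), so it meets $U_\varepsilon$. The lemma with $b=c_\varepsilon$ gives $T$ such that $S<c_\varepsilon$ on $K_t$ for all $t\ge T$. By \eqref{eq:barrier}, such a $K_t$ misses $\partial U_\varepsilon$, and therefore $K_t\subset U_\varepsilon$. As $\varepsilon$ is arbitrarily small, this is uniform convergence to $\EE$.

Conversely, convergence includes (b). It also gives (a), because a solution in the closed set $K$ that converges to the compact set $\EE$ accumulates at a point of $K\cap\EE$.

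Finally, a bounded $K$ is compact, so (F2) gives (b). The lemma then gives $S(z(t))\to0$ in $K$, so $S$ has a zero in $K$, which is (a).
\end{proof}

\begin{remark}[\textit{Relation to the original statement}]
The original proof begins by choosing a closed neighborhood of $\EE$, of positive radius, inside $\DG$. This is possible only if $\EE$ is closed. Its assertion that trajectories remain in the sublevel set for all $t\ge0$ presupposes (b), and (a) corresponds to its appeal to $\EE\neq\emptyset$ in the discussion of branches. Theorem \ref{th:main} makes these three points explicit and assumes no compactness of sublevel sets.
\end{remark}

\begin{remark}[\textit{Regions that are not open}]\label{rem:open}
For arbitrary sets $\mathcal D_i$, the same proof applies to the interior of $\DG$ in $\GG$, whose boundary lies in $\partial\DG$. Claim 3) is unchanged. Claims 1) and 2) hold when the equilibria concerned lie in that interior, which is automatic if $\bar l>0$. This restriction is needed. For $\dot x=x^2$ and $S=x^4$, one has $\dot S=-4|f|^{5/2}$ on $\{x\le0\}$, yet the origin is unstable.
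\end{remark}

\section{Stability Conditions for Power Systems}

In the structure-preserving model of \cite{source}, the ports are bus voltages and currents. The network well-posedness assumption made there serves to give $h_{net}(y)=Cy$ for a constant matrix $C$. Condition \ref{con:net} then becomes
\begin{equation}\label{eq:lmi}
\begin{bmatrix}-C\\I\end{bmatrix}^\T P_\pi^\T\operatorname{blkdiag}(p_1X_1,\dots,p_NX_N)P_\pi\begin{bmatrix}-C\\I\end{bmatrix}\preceq0,
\end{equation}
where $P_\pi$ reorders $\col(u,y)$ as $\col(u_1,y_1,\dots,u_N,y_N)$. Thus Theorem \ref{th:main} yields \cite[Theorems 3 and 4]{source} with the same qualifications. For bounded regions with a positive critical level, no further check is needed.

\begin{corollary}[\textit{Bounded regions}]
Let $h_{net}(y)=Cy$. Suppose that Assumptions \ref{as:eq}--\ref{as:ns}, Conditions \ref{con:dyn}--\ref{con:stat}, and \eqref{eq:lmi} hold with $p_i>0$. If $\DG$ is bounded and $\bar l>0$, then $\EE$ and each of its isolated points are asymptotically stable. Moreover, every solution starting in $\DG$ with $S<\bar l$ remains in $\DG$ and converges to $\EE$.
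\end{corollary}

\begin{proof}
In Theorem \ref{th:main}, $\EE$ is closed because $\bar l>0$. Every branch with $l<\bar l$ lies in $\DG$ and is therefore bounded.
\end{proof}

\section{Illustrative Examples}

We now show that none of the three qualifications in Theorem \ref{th:main} can be dropped. Each example has one dynamic subsystem, with $x=(x_1,x_2)\in\rr^2$ and $u\in\rr$, and uses
\begin{gather*}
f=f(x),\quad S=\|f\|^2,\quad X_1=0,\quad p_1=1,\\
h_{net}(y)=y,\quad h=g-u,\quad \mathcal D=\Omega\times\rr,
\end{gather*}
with $\Omega$ open and connected and $\partial g/\partial u>0$ everywhere. Assumption \ref{as:ns}, the bounds \eqref{eq:bounds}, and Conditions \ref{con:stat}--\ref{con:net} then hold trivially. It remains to check Assumption \ref{as:eq} and the inequality $\dot S\le-\gamma(\|f\|)$ on $\Omega$.

\begin{example}[\textit{An equilibrium set that is not closed}]
Take $g=u$, $\Omega=\{|x_1|<1\}$, and
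\begin{equation*}
f(x)=\col\big(x_2+\max\{x_1-1,0\}^2,\;-x_2\big).
\end{equation*}
On $\Omega$ we have $S=2x_2^2$ and $\dot S=-2\|f\|^2$. The set $\EE$ is the bounded segment $|x_1|<1$, $x_2=u=0$. For $0<\delta<1$, start at $x=(1-\delta,2\delta)$, which gives a point of $\DG$ at distance $2\delta$ from $\EE$. Then $x_1(t)\ge1+\delta-2\delta e^{-t}$, so $x_1$ passes $1$. From then on, $\dot x_1\ge(x_1-1)^2$ drives $x_1$ to infinity. Hence $\EE$ is unstable.
\end{example}

\begin{example}[\textit{A branch without an equilibrium}]
Let $\phi$ be a $C^1$ function with $\phi(s)=-s$ for $s\le1$ and $\phi(s)=1/s$ for $s\ge2$. Choose $R\ge1$ with $R^2\ge(1+2\phi')\phi^2$ on $[1,2]$. Take $g=u$ and
\begin{equation*}
f(x)=\col(\phi(x_1),-x_2),\quad\Omega=\rr^2\setminus\big([1,2]\times[-R,R]\big).
\end{equation*}
Then $S=\phi^2+x_2^2$ and $\dot S=2\phi'\phi^2-2x_2^2$. There are three cases in $\Omega$.
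\begin{itemize}
\item If $x_1<1$, then $\dot S=-2S$.
\item If $1\le x_1\le2$, then $|x_2|>R$, so $\dot S\le-S$.
\item If $x_1>2$, then $\dot S=-2\phi^4-2x_2^2\le-\min\{S^2/2,S\}$, since $\phi^2$ or $x_2^2$ is at least $S/2$.
\end{itemize}
Thus $\gamma(r)=\min\{r^4/2,r^2\}$ works. Here $\EE=\{0\}$ and $\bar l=1/4$, attained at $x=(2,0)$. For $l=1/9$, the branch through $x=(3,0)$ lies in $\{x_1>2\}$, where $\dot x_1=1/x_1$ and $\dot x_2=-x_2$. It satisfies (b) but not (a). The solution $x(t)=(\sqrt{9+2t},0)$ stays in this branch and has $f\to0$, but its distance from $\EE$ tends to infinity.
\end{example}

\begin{example}[\textit{Escape of the algebraic variable}]
Let $a=(1,0)$, and take
\begin{equation*}
f(x)=-x,\quad g=e^u-\|x-a\|^2,\quad\Omega=\{\|x\|<3\}.
\end{equation*}
Then $\dot S=-2\|f\|^2$, and $\GG$ is the graph of $u=2\ln\|x-a\|$ over $x\ne a$. We have $\EE=\{0\}$ and $\bar l=9$. For $l=4$, the sublevel set is a graph over a punctured disc. It is therefore a single branch, and it satisfies (a). The solution with $x(0)=2a$ has $u(t)=2\ln(2e^{-t}-1)$, which tends to $-\infty$ as $t\uparrow\ln2$. So (b) fails, although $\partial g/\partial u$ never vanishes.
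\end{example}

\section{Concluding Remarks}

The stability theorem for LDD interconnections rests on two observations. The total storage falls below any positive level in a uniform time, and it is bounded away from zero on the boundary of a small neighborhood of a compact equilibrium set. An orbit with low storage cannot cross that boundary, which gives stability. The image of a branch at a late time cannot cross it either, which gives attraction. The argument applies when the equilibrium set is closed and, for the region of attraction, to exactly those certified branches that contain an equilibrium and have no finite escape time. All bounded certified branches are of this kind.

\end{document}
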